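# A SHORT VARIATIONAL PROOF OF THE REPRESENTATION THEOREM FOR 2-REGULAR MAPPINGS WITH LIPSCHITZIAN DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the representation theorem of Izmailov and Solodov under its original hypotheses. The theorem concerns a differentiable mapping between Banach spaces. Its derivative is continuous at the base point and has a closed complemented image there, and the singular part of the derivative is Lipschitzian and $B$-differentiable along a cone. If the mapping is uniformly 2-regular along this cone, then a substitution tangent to the identity turns it, locally on the cone, into its second-order model. We obtain the substitution by applying Ekeland's principle to a weighted residual. This removes the set-valued contraction and the two-point estimates of the original proof. The same lemma gives the accompanying tangent cone theorem, covering theorem and optimality conditions, each in a few lines and under its original assumptions.

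**Key words:** 2-regularity, representation theorem, variational principle, tangent cone, covering, optimality conditions.

**AMS subject classifications.** 47J07, 46T20, 49J53, 90C30.

# 1 Introduction

This paper is concerned with the local structure of a nonlinear mapping near a point where its derivative need not be surjective and its second derivative need not exist. Our purpose is to simplify the proofs of the basic theorems in this setting.

Let $X$ and $Y$ be Banach spaces, and let $F$ map a neighborhood $V$ of $\bar x\in X$ into $Y$. Suppose that $F$ is Fréchet-differentiable and that $F'$ is continuous at $\bar x$. When $F'(\bar x)$ is onto, the Lyusternik–Graves theorem provides a mapping $\varphi(x)=\bar x+x+o(\|x\|)$ such that

$$F(\varphi(x))=F(\bar x)+F'(\bar x)x$$

for all small $x$. When $F'(\bar x)$ is not onto, the theory of 2-regularity supplies the missing directions through a second-order term. For mappings which are at least twice differentiable, see [16, 5, 18, 1, 2, 12] and the survey [4]. Izmailov and Solodov [15] extended the theory to mappings with Lipschitzian derivatives. Their central result is the representation theorem [15, Theorem 3.1], which is Theorem 3.1 below.

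The proof in [15] is the only one we know of in this generality. For each $x$, it constructs a set-valued Newton-type mapping and shows that this mapping is a contraction in the Hausdorff distance, on a ball whose radius is proportional to $\|x\|$. This takes four preliminary estimates, two of them for arbitrary pairs of points in the ball, and a coordinated choice of radii and contraction constant. A second construction of the same kind gives the covering theorem.

We reverse the order of the argument. Ekeland's principle first produces a candidate for $\varphi(x)$, together with the required bound on its distance from $\bar x+x$. Regularity plays no part in this step. We then differentiate once, at that single point, and find that the candidate solves the equation exactly. No fixed-point mapping has to be built or kept inside a ball, and no two-point estimate is needed. The proof consists of two identities (Lemma 2.1) and one variational step (Lemma 3.1). The same two lemmas give the tangent cone theorem (Sections 2 and 3), the covering theorem (Section 4) and the optimality conditions (Section 5). All of these statements are due to Izmailov and Solodov.

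The ingredients are known, and our contribution is the proof obtained by combining them. Solving a regular equation by applying Ekeland's principle to the norm of the residual goes back to Ioffe [11]; our descent step is the one used in [7]. Variational methods for degenerate problems appear in Frankowska [8] and Gfrerer [9]; see [13] for recent covering results based on Gfrerer's condition. The weight in our residual comes from the blowing-up construction [16, 5]. It also occurs in the distance estimates of [2, 14], to which Lemma 3.1 is closely related, and inside the proof in [15]. Deriving several results of the theory from one stability theorem is the plan of Avakov [3].

Recently, Roubal [17] used the same scaling to prove covering theorems for $C^p$ mappings into finite-dimensional spaces. That work keeps a two-point estimate and uses a topological fixed-point theorem. One could also quote Graves's theorem [10] after scaling, but this again needs a two-point estimate, and it leaves the solution of the nonlinear equation to the quoted result. We use no nonlinear solvability theorem.

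Our notation is that of [15]. The space of continuous linear operators from $X$ to $Y$ is $\mathcal L(X,Y)$, and for $\Lambda$ in this space

$$\|\Lambda^{-1}\|=\sup_{\|y\|=1}\operatorname{dist}(0,\Lambda^{-1}(y)).$$

By Banach's open mapping theorem, this number is finite when $\Lambda$ is onto. If $C>\|\Lambda^{-1}\|$, then every equation $\Lambda\xi=y$ has a solution with $\|\xi\|\le C\|y\|$.

For $\bar x\in D\subset X$, the tangent cone $\mathcal T_D(\bar x)$ consists of all $h$ with $\operatorname{dist}(\bar x+th,D)=o(t)$ as $t\to0+$. It is contained in the contingent cone $\mathcal B_D(\bar x)$, which consists of the limits of sequences $\lambda_k(x^k-\bar x)$ with $\lambda_k\ge0$, $x^k\in D$ and $x^k\to\bar x$.

We need Ekeland's principle in the following form. Its standard proof is included so that the whole argument is on the page.

**Theorem 1.1 (Variational Principle)** [6] *Let $\Omega$ be a closed subset of a Banach space, let $g:\Omega\to\mathbf R_+$ be continuous, and let $x\in\Omega$. Then there is $z\in\Omega$ such that*

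$$\|z-x\|\le g(x),\qquad g(z)\le g(w)+\|w-z\|\quad\forall\,w\in\Omega .$$

**Proof.** The set $E(u)=\{w\in\Omega\mid g(w)+\|w-u\|\le g(u)\}$ is closed and contains $u$, and $w\in E(u)$ implies $E(w)\subset E(u)$. Put $z^0=x$, and choose $z^{k+1}\in E(z^k)$ with $g(z^{k+1})\le\inf_{E(z^k)}g+2^{-k}$. Every $w\in E(z^{k+1})$ satisfies $\|w-z^{k+1}\|\le g(z^{k+1})-g(w)\le2^{-k}$. The nested sets $E(z^k)$ therefore have exactly one common point $z$. Then $z\in E(x)$ and $E(z)=\{z\}$, which gives the two assertions. ∎

# 2 2-Regularity and Tangent Cone

We work under the basic hypotheses of [15].

(H1) The spaces $X$ and $Y$ are Banach, and $V\subset X$ is a neighborhood of $\bar x$.

(H2) The mapping $F:V\to Y$ has a Fréchet derivative at each point of $V$, and $F'$ is continuous at $\bar x$.

(H3) $Y=Y_1\oplus Y_2$, where $Y_1=\operatorname{im}F'(\bar x)$ and both subspaces are closed.

(H4) With $P$ denoting the projector onto $Y_2$ along $Y_1$, the mapping $PF':V\to\mathcal L(X,Y)$ has a Lipschitz constant $L>0$.

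By (H3), $P$ is continuous. Whenever the limit below exists in $\mathcal L(X,Y)$, put

$$(PF')'(\bar x;h)=\lim_{t\to0+}\frac{PF'(\bar x+th)-PF'(\bar x)}{t},\qquad \Psi_2(h)=F'(\bar x)+(PF')'(\bar x;h).$$

The mapping $PF'$ is *$B$-differentiable at $\bar x$ with respect to a cone $K$* if this limit exists for all $h\in K$ and

$$PF'(\bar x+h)-PF'(\bar x)-(PF')'(\bar x;h)=o(\|h\|)\quad\text{as } h\to0,\ h\in K.$$

For a ray $K=\mathbf R_+h$, this just says that $(PF')'(\bar x;h)$ exists. There is no loss in assuming that $0\in K$.

**Definition 2.1** [15] *We call $F$* 2-regular at $\bar x$ with respect to $h$ *if $\Psi_2(h)$ is defined and onto. Suppose that $(PF')'(\bar x;h)$ exists for all $h\in\ker F'(\bar x)$, and let*

$$T_2=\{h\in\ker F'(\bar x)\mid (PF')'(\bar x;h)h=0\}.$$

*We call $F$* 2-regular at $\bar x$ *if $\Psi_2(h)$ is onto for every nonzero $h\in T_2$.*

**Theorem 2.1** *Let (H1)–(H4) hold, let $D=F^{-1}(F(\bar x))$, and let $h\in X$ be such that $(PF')'(\bar x;h)$ exists.*

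*(a) If $h\in\mathcal B_D(\bar x)$, then*

$$F'(\bar x)h=0,\qquad (PF')'(\bar x;h)h=0. \tag{2.1}$$

*(b) If (2.1) holds and $\Psi_2(h)$ is onto, then $h\in\mathcal T_D(\bar x)$.*

*Consequently, if $(PF')'(\bar x;\cdot)$ is defined on all of $\ker F'(\bar x)$ and $F$ is 2-regular at $\bar x$, then $\mathcal T_D(\bar x)=\mathcal B_D(\bar x)=T_2$.*

Part (a) is proved at the end of this section, and the rest in Section 3.

**In all lemmas and proofs below, we translate so that $\bar x=0$ and $F(\bar x)=0$.** Write $A=F'(0)$ and $\Gamma(h)=(PF')'(0;h)$. Define the second-order model and the weight by

$$Q(h)=Ah+\tfrac12\Gamma(h)h,\qquad S_t=I_Y-P+t^{-1}P\quad(t>0).$$

The operator $S_t$ is invertible. Directly from the definitions,

$$PA=0,\qquad P\Gamma(h)=\Gamma(h),\qquad \Gamma(th)=t\Gamma(h),\qquad S_tQ(th)=tQ(h). \tag{2.2}$$

In particular, (2.1) is equivalent to $Q(h)=0$. The next lemma describes the value and the derivative of $S_tF$.

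**Lemma 2.1** *Let (H1)–(H4) hold, let $PF'$ be $B$-differentiable at $0$ with respect to a cone $K$, and let $H\subset K$ be bounded. Then, as $t\to0+$,*

$$\|S_t(F(th)-Q(th))\|=o(t), \tag{2.3}$$

$$\|S_tF'(z)-\Psi_2(h)\|\le\|(I_Y-P)(F'(z)-A)\|+Lt^{-1}\|z-th\|+o(1), \tag{2.4}$$

*where the remainders are uniform in $h\in H$ and $z\in V$.*

**Proof.** For $x\in K\cap V$, put $R(x)=PF'(x)-\Gamma(x)$, so that $R(x)=o(\|x\|)$. Using (2.2) and the formula $t^{-1}PF(th)=\int_0^1PF'(sth)h\,ds$, we have

$$S_t(F(th)-Q(th))=(I_Y-P)(F(th)-tAh)+\int_0^1R(sth)h\,ds,$$

$$S_tF'(z)-\Psi_2(h)=(I_Y-P)(F'(z)-A)+t^{-1}\big(PF'(z)-PF'(th)\big)+t^{-1}R(th).$$

Both terms on the right of the first identity are $o(t)$, uniformly in $h\in H$. The second identity and (H4) give (2.4). ∎

**Proof.** [of Theorem 2.1(a).] We may assume that $h\ne0$. Then $F(t_kh^k)=0$ for some $t_k\to0+$ and $h^k\to h$. Apply Lemma 2.1 with $K=\mathbf R_+h$ and $H=\{h\}$. By (2.4), $S_{t_k}F'$ is bounded on the segment $[t_kh,t_kh^k]$, uniformly for large $k$. The mean value inequality gives

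$$\|S_{t_k}F(t_kh)\|=O(t_k\|h-h^k\|)=o(t_k).$$

By (2.2) and (2.3), $t_kQ(h)=o(t_k)$. Hence $Q(h)=0$. ∎

# 3 The Representation Theorem

The following lemma corrects a point with a small weighted residual to an exact solution.

**Lemma 3.1** *In the setting of Lemma 2.1, let $C>0$ be a number with $\sup_{h\in H}\|(\Psi_2(h))^{-1}\|<C$. Then every sufficiently small $\varepsilon>0$ has the following property. If $h\in H$, $t\in(0,\varepsilon]$, $x\in V$ and $y\in Y$ satisfy*

$$\|x-th\|\le\varepsilon t,\qquad \|S_t(F(x)-y)\|\le\varepsilon t,$$

*then there is $z\in V$ such that*

$$F(z)=y,\qquad \|z-x\|\le2C\|S_t(F(x)-y)\|.$$

**Proof.** Fix a closed ball $\Omega\subset V$ of positive radius centered at $0$. By (2.4) and the continuity of $F'$ at $0$, if $\varepsilon$ is small enough, then for all $h\in H$ and $t\in(0,\varepsilon]$,

$$\|z-th\|\le(1+2C)\varepsilon t\quad\Longrightarrow\quad z\in\operatorname{int}\Omega,\quad\|S_tF'(z)-\Psi_2(h)\|\le\frac1{4C}. \tag{3.1}$$

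Let $h,t,x,y$ be as in the statement, so that $x\in\Omega$. Put $G(w)=S_t(F(w)-y)$. Theorem 1.1 with $g=2C\|G(\cdot)\|$ gives $z\in\Omega$ such that

$$\|z-x\|\le2C\|G(x)\|,\qquad \|G(z)\|\le\|G(w)\|+\frac{\|w-z\|}{2C}\quad\forall\,w\in\Omega. \tag{3.2}$$

The first inequality is the required estimate, and it shows that (3.1) applies to $z$.

It remains to see that $G(z)=0$. Choose $\xi$ with $\Psi_2(h)\xi=-G(z)$ and $\|\xi\|\le C\|G(z)\|$. As $s\to0+$,

$$G(z+s\xi)=(1-s)G(z)+s\big(S_tF'(z)-\Psi_2(h)\big)\xi+o(s).$$

Taking $w=z+s\xi$ in (3.2) and using (3.1), we obtain

$$\|G(z)\|\le\Big(1-s+\frac s4+\frac s2\Big)\|G(z)\|+o(s).$$

Hence $G(z)=0$, that is, $F(z)=y$. ∎

**Theorem 3.1** *Let (H1)–(H4) hold, let $PF'$ be $B$-differentiable at $\bar x$ with respect to a cone $K\subset X$, and suppose that*

$$\sup\{\|(\Psi_2(h))^{-1}\|\mid h\in K,\ \|h\|=1\}<\infty.$$

*Then on some neighborhood $U$ of $0$ in $X$ there is a mapping $\varphi:U\to X$, Fréchet-differentiable at $0$, with the following properties:*

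*(a)* $\varphi(U)\subset V$;

*(b)* $F(\varphi(x))=F(\bar x)+F'(\bar x)x+\frac12(PF')'(\bar x;x)x$ *for all* $x\in U\cap K$;

*(c)* $\varphi(0)=\bar x$ *and* $\varphi'(0)=I_X$.

**Proof.** Let $H$ be the set of unit vectors in $K$, and take $C$ and $\varepsilon$ as in Lemma 3.1. For small $x\in K\setminus\{0\}$, put $t=\|x\|$, $h=x/t$ and $y=Q(x)$. By (2.3), $\|S_t(F(x)-y)\|=o(\|x\|)$. So Lemma 3.1 applies to all such $x$ in some ball $U\subset V$ around $0$. It gives a point $\varphi(x)\in V$ with

$$F(\varphi(x))=Q(x),\qquad\|\varphi(x)-x\|=o(\|x\|).$$

At all other points of $U$, put $\varphi(x)=x$. Then (a)–(c) hold. ∎

**Remark 3.1** If $X$ is finite-dimensional, then $g(\cdot)+\|\cdot-x\|$ attains its minimum on the ball $\Omega$, and every minimizer satisfies the conclusion of Theorem 1.1. The variational principle is then not needed, and the substitution has an explicit description. For small $x\in K\setminus\{0\}$, one can take any

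$$\varphi(x)\in\operatorname*{argmin}_{z\in\Omega}\Big\{\|z-x\|+2C\,\big\|S_{\|x\|}(F(z)-Q(x))\big\|\Big\}.$$

**Proof.** [of Theorem 2.1, completed.] For (b), we may assume that $\|h\|=1$. Apply Theorem 3.1 with $K=\mathbf R_+h$. Since $Q(th)=0$, the points $\varphi(th)=th+o(t)$ lie in $D$ for small $t>0$.

For the last assertion, differentiability of $F$ at $0$ gives $\mathcal B_D(0)\subset\ker A$. Thus (a) applies to every contingent direction, and $\mathcal B_D(0)\subset T_2$. By (b), $T_2\subset\mathcal T_D(0)\subset\mathcal B_D(0)$. ∎

# 4 Covering Property

The right-hand side $y$ in Lemma 3.1 is free. The covering theorem [15, Theorem 4.1] therefore requires only a choice of the scale $t$.

**Theorem 4.1** *Let (H1)–(H4) hold, and let $F$ be 2-regular at $\bar x$ with respect to some $h$ satisfying (2.1). Then there is $M>0$ such that, for all $y$ in a neighborhood of $F(\bar x)$,*

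$$\operatorname{dist}(\bar x,F^{-1}(y))\le M\max\big\{\|(I_Y-P)(y-F(\bar x))\|,\ \|P(y-F(\bar x))\|^{1/2}\big\}. \tag{4.1}$$

*In particular, $F$ maps every neighborhood of $\bar x$ in $V$ onto a neighborhood of $F(\bar x)$.*

**Proof.** Take $C$ and $\varepsilon\le1$ as in Lemma 3.1, with $K=\mathbf R_+h$ and $H=\{h\}$. The case $y=0$ is trivial. For $y\neq0$, let $\sigma$ be the maximum in (4.1), and put $t=3\sigma/\varepsilon$. Then

$$\|S_ty\|\le\sigma+\sigma^2/t\le2\varepsilon t/3.$$

If $y$ is small, then $t\le\varepsilon$, and $\|S_tF(th)\|\le\varepsilon t/3$ by (2.3), because $Q(th)=0$. Lemma 3.1 with $x=th$ gives $z\in F^{-1}(y)$ with $\|z\|\le(\|h\|+2C\varepsilon)t$. This is (4.1) with $M=3\|h\|/\varepsilon+6C$. The last assertion follows because $\sigma\to0$ as $y\to0$. ∎

# 5 Optimality Conditions

Given $f:V\to\mathbf R$, consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in V,\ F(x)=0. \tag{5.1}$$

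The next statement combines Theorems 5.1 and 5.2 of [15]. There the multiplier rule is obtained by applying the covering theorem to the pair $(f,F)$. Lemma 3.1 allows the classical argument with feasible variations instead, which uses the differentiability of $f$ at $\bar x$ only.

**Theorem 5.1** *Let (H1)–(H4) hold, let $\bar x$ be a local solution of (5.1), and let $f$ be Fréchet-differentiable at $\bar x$. Suppose that $F$ is 2-regular at $\bar x$ with respect to some $h$ satisfying (2.1). Then $\langle f'(\bar x),h\rangle\ge0$. If $\langle f'(\bar x),h\rangle=0$, then there is $y^*\in Y^*$ with*

$$f'(\bar x)=(\Psi_2(h))^*y^*.$$

**Proof.** The inequality holds because $h$ is tangent to the feasible set, by Theorem 2.1(b).

Suppose that $\langle f'(0),h\rangle=0$. Take $C$ and $\varepsilon$ as in Lemma 3.1, with $K=\mathbf R_+h$ and $H=\{h\}$. Let $\xi\in\ker\Psi_2(h)$ with $\|\xi\|\le1$, and fix $s\in\mathbf R$ with $|s|<\varepsilon$ and $Ls^2<\varepsilon$. Put $x_t=t(h+s\xi)$.

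By (2.4), the derivative of $S_tF-\Psi_2(h)$ has norm at most $L|s|+o(1)$ on the segment $[th,x_t]$, as $t\to0+$. The mean value inequality and (2.3) give

$$\|S_tF(x_t)\|\le Ls^2t+o(t).$$

For small $t$, Lemma 3.1 with $y=0$ provides feasible points $z_t$ with $\|z_t-x_t\|\le2CLs^2t+o(t)$. Hence

$$0\le f(z_t)-f(0)\le t\big(s\langle f'(0),\xi\rangle+2CL\|f'(0)\|s^2\big)+o(t).$$

The coefficient of $t$ is thus nonnegative for all small $s$ of either sign, so $\langle f'(0),\xi\rangle=0$.

We have shown that $f'(0)$ vanishes on $\ker\Psi_2(h)$. Since $\Psi_2(h)$ is onto, the formula $\langle y^*,\Psi_2(h)u\rangle=\langle f'(0),u\rangle$, $u\in X$, defines a linear functional on $Y$. Its norm is at most $C\|f'(0)\|$. ∎
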